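# A dichotomy for finding minimum irreducible infeasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

An irreducible infeasible set (IIS) of constraints, or of variables, explains why a constraint satisfaction problem has no solution. Assuming FPT ≠ W[1], we characterize the finite constraint languages, over any finite domain, for which a minimum IIS can be found in polynomial time. For each of the two kinds of IIS, these are the languages whose *prime* infeasible networks have bounded treewidth. For every other language the problem is W[1]-hard. We then make the criterion explicit for *primitive* languages, which define no nontrivial equivalence relation and include all Boolean languages. For a primitive core language, a minimum IIS of variables can be found in polynomial time if there is a near-unanimity polymorphism, and the problem is NP-hard (under Turing reductions) otherwise. The same holds for IISs of constraints when all proper projections of the relations are full. Consequences include a P versus W[1]-hard dichotomy for smallest witnesses of regular path queries, and a polynomial algorithm for directed Steiner networks with a fixed number of demands and arc labels in a fixed finite group.

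*Keywords:* Constraint satisfaction; Irreducible infeasible sets; Dichotomy; Treewidth; Near-unanimity polymorphisms

## 1. Introduction

Let $D$ be a finite set, and let $\Gamma$ be a finite set of relations on $D$, called a *language*. A *network* over $\Gamma$ consists of variables with domain $D$ and of constraints, each of which applies a relation of $\Gamma$ to a tuple of variables, its *scope*. Galinier and Hertz [9] explain the infeasibility of a network in two ways:

- A set of constraints is *infeasible* if they have no common solution.
- A set $V$ of variables is *infeasible* if the projections of the constraints onto $V$ have no common solution.

In both cases, an inclusion-wise minimal infeasible set is an *irreducible infeasible set* (IIS). We denote by $\mathrm{MIN\text{-}IIS}_c(\Gamma)$ the problem of finding a smallest IIS of constraints in a network over $\Gamma$, or reporting that there is none. The problem for variables is $\mathrm{MIN\text{-}IIS}_v(\Gamma)$. The HITTING-SET algorithm of [9] solves both, but may need exponentially many iterations. We determine for which languages a polynomial algorithm exists.

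We define in Section 2 two parameters $\tau_c(\Gamma)$ and $\tau_v(\Gamma)$. Each is the supremum of the treewidths of the infeasible networks that cannot be weakened in a certain way.

**Theorem 1.** *Let $\Gamma$ be a language and let $*\in\{c,v\}$. If $\tau_*(\Gamma)$ is finite, then $\mathrm{MIN\text{-}IIS}_*(\Gamma)$ can be solved in polynomial time, even with positive weights. Otherwise, deciding whether there is an IIS of size at most $k$ is W[1]-hard with parameter $k$.*

The second result gives an algebraic criterion, and NP-hardness, for a large family of languages. Its terms are also defined in Section 2.

**Theorem 2.**

(a) *If $\Gamma$ is primitive and has a near-unanimity polymorphism, then $\tau_v(\Gamma)$ is finite. If $\Gamma$ also has full projections, then $\tau_c(\Gamma)$ is finite.*

(b) *If $\Gamma$ is a core without a near-unanimity polymorphism, then $\mathrm{MIN\text{-}IIS}_c(\Gamma)$ and $\mathrm{MIN\text{-}IIS}_v(\Gamma)$ are NP-hard.*

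Throughout, NP-hardness refers to polynomial-time Turing reductions. Section 3 contains the algorithm of Theorem 1, and Section 4 the matching lower bound. The two parts of Theorem 2 are proved in Sections 5 and 6. Section 7 gives applications, and the last section states what remains open.

## 2. Prime networks

Let $\rho$ be the largest arity in $\Gamma$. We assume that every variable occurs in a constraint and that every constraint is satisfiable on its own, since the other cases are trivial. The *graph* of a network joins two variables when they occur in a common scope. Connectivity, neighbours and treewidth refer to this graph. To *split* a variable is to replace some, but not all, of its occurrences by one new variable.

- An infeasible network over $\Gamma$ is *c-prime* if it becomes feasible when any constraint is deleted, and also when any variable is split in any way.
- An infeasible network made of projections of constraints over $\Gamma$ is *v-prime* if it becomes feasible when any one constraint is replaced by all its projections onto nonempty proper subsets of its variables. A constraint counts as a projection of itself.

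We let $\tau_*(\Gamma)$ be the supremum of the treewidths of the $*$-prime networks.

For illustration, take the $k$-colouring problem. The v-prime networks are the edge-critical $(k+1)$-chromatic graphs. The c-prime ones are those that, in addition, become $k$-colourable whenever a vertex is split. For $k=2$ both families consist of the odd cycles, so $\tau_c=\tau_v=2$.

Starting from an infeasible network $K$, apply the operations in the definition of $*$-primality for as long as infeasibility can be preserved. We call any resulting network $H$ a *$*$-refinement* of $K$. It is $*$-prime, and each of its variables is a copy of a variable of $K$. Each constraint of $K$ gives rise to at most one constraint of $H$ when $*=c$, and to at most $2^\rho$ when $*=v$.

**Property 1.** *A $*$-refinement of $K$ can be computed in polynomial time with an oracle for $\mathrm{MIN\text{-}IIS}_*(\Gamma)$.*

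**Proof.** The number of operations is linear in the size of $K$. A projection is expressed by giving private variables to a constraint, so the oracle can test deletions and replacements. It remains to find a splitting of a variable $x$ when the current network $H$ is an IIS of constraints.

Choose two occurrences of $x$. Replace each constraint containing $x$ by all its copies in which every occurrence of $x$ becomes $x_1$ or $x_2$. The first chosen occurrence must always become $x_1$, and the second $x_2$. An infeasible subset of the new network contains a copy of every constraint of $H$. Hence the infeasible subsets with as many constraints as $H$ are exactly the infeasible splittings that separate the two occurrences. We try all pairs of occurrences. □

We need some standard algebraic notions [3]. A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves all relations of $\Gamma$ when applied coordinatewise. A relation is *invariant* if all polymorphisms preserve it. The nonempty invariant relations are those definable from $\Gamma$ and equality by conjunction and existential quantification. The language is a *core* if all its unary polymorphisms are bijections. Every language can be replaced by a core without changing which networks are feasible.

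An operation $t$ of arity $r+1\ge 3$ is a *near-unanimity* operation if it returns $a$ whenever at least $r$ of its arguments equal $a$. We call $\Gamma$ *primitive* if every invariant equivalence relation on a subset of $D$ either is the equality on that subset or has a single class. We say that $\Gamma$ has *full projections* if every tuple of the right length can be brought into any of its relations by changing at most one entry, whose position may be prescribed. Clauses and disequalities have this property.

Earlier results on minimum IISs concern particular families of constraints. The problem is polynomial for 2-CNF formulas [4] and W[1]-complete for 3-CNF formulas [8]. De Haan, Kanj and Szeider [12] determine its parameterized complexity for Schaefer's maximal tractable Boolean classes. Recent work on 2-CNF formulas appears in [16].

In network design, Feldman and Ruhl [6] solve the directed Steiner network problem with a fixed number of demands. Feldmann and Marx [7] characterize its fixed-parameter tractable cases through the treewidth of minimal solutions. Amarilli, Groz and Wein [1] add constraints on lengths modulo a constant, and raise the smallest witness problem for regular path queries. Section 3 follows the approach of [1,7] of searching among solutions of bounded width. The construction in Section 4 is modelled on that of Grohe [10].

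## 3. An exact algorithm

Let $\tau=\tau_*(\Gamma)$ be finite. Consider a network with $n$ variables, with nonnegative weights $\omega$ on its constraints (case $c$) or on its variables (case $v$).

A *state* is a pair $(\bar x,S)$, where $\bar x$ is a tuple of $k\le\tau+1$ variables, repetitions allowed, and $S\subseteq D^k$. States are derived by the following rules.

- (R1) Derive $(\bar x,D^k)$.
- (R2) Place a constraint on positions of $\bar x$ that carry its scope, and derive $(\bar x,S)$, where $S$ is the set of tuples satisfying it on these positions. In case $v$, a projection of a constraint may also be used.
- (R3) From $(\bar x,S)$ and $(\bar x,S')$ derive $(\bar x,S\cap S')$.
- (R4) Permute the positions of a state, or derive $(\bar xy,S\times D)$ from $(\bar x,S)$.
- (R5) From $(\bar xy,S)$ derive $(\bar x,S')$, where $S'$ is obtained by forgetting the last position.

In case $c$, rule (R2) costs the weight of its constraint. In case $v$, rule (R5) costs $\omega(y)$. All other steps are free. A derivation is a tree, and its cost is the sum of the costs of its steps.

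**Algorithm** DERIVATION
*Input:* a weighted network over $\Gamma$
*Output:* an infeasible set of minimum weight, if there is one

1. Compute a cheapest derivation of the state $((\,),\emptyset)$;
2. If there is none then STOP: the network is feasible;
3. Return the constraints used by (R2) in case $c$, or the variables forgotten by (R5) in case $v$.

**Property 2.** *Algorithm* DERIVATION *is correct and runs in polynomial time.*

**Proof.** There are $O(n^{\tau+1})$ states and polynomially many instances of the rules. Step 1 can therefore be performed by Knuth's generalization of Dijkstra's algorithm [14].

Consider any derivation of $((\,),\emptyset)$. In case $c$, induction shows that a solution of the returned constraints would give $\bar x$ a value in $S$ at every state of the derivation. This is impossible at the last state. In case $v$, every variable that appears in the derivation is eventually forgotten, so every projection used has its variables in the returned set. The same induction then applies. Thus the returned set is infeasible, and its weight is at most the cost of the derivation.

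Conversely, take an optimal infeasible set. Let $K$ consist of its constraints (case $c$), or of the projections of all constraints onto it (case $v$). A $*$-refinement $H$ of $K$ has a tree decomposition of width at most $\tau$. Process it from the leaves to the root, giving each variable of a bag its own position, labelled by the input variable of which it is a copy. This derives $((\,),\emptyset)$, introducing each constraint of $H$ once and forgetting each variable of $H$ once. The cost is at most the optimum. □

When the weights are positive, the output is an IIS. Notice that the algorithm never constructs a prime network. It only needs a bound on $\tau$.

## 4. Languages with unbounded treewidth

An *$\ell$-net* in a graph is a family $X_1,\dots,X_\ell$ of connected, pairwise intersecting vertex sets such that no vertex lies in more than two of them. We use the following result.

> There are a polynomial $q$ and a deterministic polynomial-time algorithm that finds an $\ell$-net in any graph of treewidth at least $q(\ell)$.

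This follows from the grid-like minor theorem of Reed and Wood [17], made algorithmic by Kreutzer and Tazari [15]. A grid-like minor is a family of paths whose intersection graph is bipartite and has a $K_\ell$ minor. The unions of the paths in the $\ell$ branch sets form a net.

**Property 3.** *Given a $*$-prime network $H$, an $\ell$-net of $H$ and a graph $G$, one can construct in polynomial time a network $I$ over $\Gamma$ such that $G$ has a clique of size $\ell$ if and only if $I$ has an infeasible set of size at most $k$. Here $k$ is the number of constraints of $H$ in case $c$, and its number of variables in case $v$.*

**Proof.** For a variable $x$ of $H$, put $\lambda(x)=\{i: x\in X_i\}$. A *copy* of $x$ is a pair $(x,\varphi)$ with $\varphi:\lambda(x)\to V(G)$, where the two values of $\varphi$ must be adjacent if $|\lambda(x)|=2$.

Consider a constraint of $H$ with scope $(x_1,\dots,x_a)$. For every map $\varphi:\bigcup_p\lambda(x_p)\to V(G)$ whose restrictions define copies of $x_1,\dots,x_a$, put in $I$ a copy of the constraint on these variables. In case $v$, each copy of a projection is expressed with its own private variables. There are at most $|V(G)|^{2\rho}$ copies of each constraint.

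Call a choice of one copy $(x,\varphi_x)$ of each variable *coherent* if every constraint of $H$ has a copy on the chosen variables. A clique gives a coherent choice. Conversely, in a coherent choice, $\varphi_x(i)$ is the same for all $x$ in the connected set $X_i$. Since the sets $X_i$ pairwise intersect, these $\ell$ vertices form a clique. A coherent choice clearly yields an infeasible set of size $k$. It remains to prove the converse.

In case $c$, let $F$ be an infeasible set of at most $k$ constraints. If some constraint of $H$ had no copy in $F$, then a solution of the rest of $H$ would give a solution of $F$. So $F$ contains exactly one copy of each. If $F$ used two copies of a variable $x$, then it would map to a splitting of $x$, and would again be feasible. Hence $F$ defines a coherent choice.

In case $v$, let $V$ be an infeasible set of at most $k$ variables. Suppose that, for some constraint $c$ of $H$, every copy of $c$ has a non-private variable outside $V$. Take an assignment of $H$ that satisfies the proper projections of $c$ and all other constraints, and transfer it to the copies in $V$. Each constraint of $I$ can be completed separately, and we use this completion for its private variables. This contradicts the infeasibility of $V$. So every constraint of $H$ has a copy whose non-private variables lie in $V$. Since $|V|\le k$, the set $V$ is a coherent choice. □

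**Proof of Theorem 1.** The first statement is Property 2. If $\tau_*(\Gamma)$ is infinite, then for each $\ell$ a $*$-prime network with an $\ell$-net exists, and one can be found by enumeration. Its size is a computable function of $\ell$. Property 3 is then a parameterized reduction from CLIQUE. □

Properties 1 and 3 also give a test for NP-hardness.

**Property 4.** *Suppose that infeasible networks $K_n$ over $\Gamma$ can be constructed in time polynomial in $n$, and that all their $*$-refinements have treewidth $\Omega(n)$. Then $\mathrm{MIN\text{-}IIS}_*(\Gamma)$ is NP-hard.*

**Proof.** To decide whether $G$ has a clique of size $\ell$, take for $n$ a large enough constant multiple of $q(\ell)$. Compute a refinement of $K_n$ with the oracle, find an $\ell$-net in it, and apply Property 3. □

## 5. Bounding the treewidth

In this section $\Gamma$ is primitive and has a near-unanimity polymorphism $t$ of arity $r+1$. All constants depend only on $\Gamma$ and $t$. For an assignment $f$ and a constraint $c$, we write $f(c)$ for the tuple of values of $f$ on the scope of $c$.

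Call a network *tight* if it is infeasible, its relations are invariant and of arity at most $\rho$, and every constraint $c$ has an assignment $f_c$ with two properties:

- $f_c$ satisfies all other constraints;
- $f_c(c)$ can be *repaired* at every position, that is, brought into the relation of $c$ by changing only that entry.

Every v-prime network is tight. If $\Gamma$ has full projections, then every IIS of constraints is tight. To prove Theorem 2(a), it therefore suffices to bound the treewidth of tight networks. We show that the set of variables on which two assignments $f_c$ and $f_{c'}$ differ has a bounded boundary, and then that this excludes large nets.

We will use the following observation.

> (M) Let $r$ tuples of an invariant relation $R$ agree at position $p$, and let one further tuple be repairable at $p$. Then $t$, applied to these $r+1$ tuples in any order, gives a tuple of $R$.

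Indeed, repairing the further tuple does not change the result.

**Property 5.** *In a tight network, each variable occurs in at most $r|D|$ constraints.*

**Proof.** Otherwise some variable $x$ occurs in $r+1$ constraints $c_i$ for which the values $f_{c_i}(x)$ are equal. By (M), $t(f_{c_1},\dots,f_{c_{r+1}})$ is a solution. □

### 5.1. An interpolation property

Let $L$ be a finite set on which $t$ acts as a near-unanimity operation. A *subdivision* of a pair $(p,q)\in L^2$ consists of a term $\Sigma(z_1,\dots,z_N;\bar y)$ built from $t$, and a tuple $\bar a$ of elements of $L$. We require that the identity

$$\Sigma(z,\dots,z;\bar y)=z \tag{1}$$

follow from the near-unanimity identities. Put $\sigma_k=\Sigma(q,\dots,q,p,\dots,p;\bar a)$, with $k$ arguments $q$. Then $\sigma_0=p$ and $\sigma_N=q$. The pairs $(\sigma_{k-1},\sigma_k)$ are the *steps* of the subdivision.

The next property refines the classical proof that near-unanimity implies congruence distributivity. Related uses of finiteness appear in [11].

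**Property 6.** *Let $E$ be a union of equivalence relations on $L$, each preserved by $t$. Every pair joined by an $E$-path has a subdivision all of whose steps belong to $E$.*

**Proof.** Call a pair *good* if it has such a subdivision. Pairs in $E$ are good.

Subdivisions can be composed. Suppose that $\Sigma'(z'_1,\dots,z'_M;\bar a')$ subdivides the $k$th step of $\Sigma$, and form

$$\Sigma'\big(\Sigma[z_k:=z'_1],\dots,\Sigma[z_k:=z'_M];\bar a'\big),$$

listing $z'_1,\dots,z'_M$ in the place of $z_k$. This term satisfies (1). Its steps are those of $\Sigma$, with the $k$th replaced by the steps of $\Sigma'$. Hence a pair is good as soon as it has a subdivision with good steps.

Suppose that some connected pair is not good, and let $\delta\ge2$ be the least $E$-distance of such a pair $(p,q)$. The steps of the subdivision $t(z_1,\dots,z_{r+1})$ are the images of $(p,q)$ under the maps

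$$y\mapsto t(q,\dots,q,y,p,\dots,p).$$

These maps preserve $E$. So one of the steps is not good, and its distance is again $\delta$. Repeat the argument with this step. Since $L$ is finite, we reach a pair, again denoted $(p,q)$, that returns to itself after one or more repetitions.

The composition of the maps along this cycle has the form $y\mapsto d(p,y,q)$, for a term $d$ satisfying $d(x,y,x)=x$. Indeed, the first map has this form. Each further map replaces $d$ by $t(Q,\dots,Q,d(x,y,z),P,\dots,P)$, where $P=d(x,x,z)$ and $Q=d(x,z,z)$.

The composition fixes $p$ and $q$ and preserves $E$. Let $a$ be an interior vertex of a shortest $E$-path from $p$ to $q$, and put $m=d(p,a,q)$. Then $m$ is at distance less than $\delta$ from both $p$ and $q$. The term $d(z_2,a,z_1)$ subdivides $(p,q)$ into the good steps $(p,m)$ and $(m,q)$, a contradiction. □

### 5.2. The boundary of a difference set

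For distinct constraints $c$ and $c'$ of a tight network, put

$$\Delta(c,c')=\{x: f_c(x)\ne f_{c'}(x)\}.$$

A constraint *crosses* this set if it has a variable inside it and a variable outside it.

**Property 7.** *There is a constant $\beta$ such that, in every tight network, at most $\beta$ constraints cross $\Delta(c,c')$.*

**Proof.** Suppose that very many constraints other than $c,c'$ cross $\Delta(c,c')$. For any prescribed $M$, Ramsey's theorem gives a sequence $d_0,\dots,d_{M+1}$ of them with the following properties, where $f_j$ stands for $f_{d_j}$.

- All $d_i$ have the same relation $R$.
- The tuples $\gamma=f_c(d_i)$ and $\gamma'=f_{c'}(d_i)$ do not depend on $i$.
- There are tuples $u,v,w$ such that $f_j(d_i)$ equals $u$ for $j<i$, $v$ for $j=i$, and $w$ for $j>i$.
- The tuples $f_j(c)$ and $f_j(c')$ do not depend on $j$.

The tuples $\gamma$ and $\gamma'$ differ at some position $p$ and agree at another position $p'$. Let $L\subseteq R$ be the closure of $\{w,u,\gamma,\gamma'\}$ under all polymorphisms. Let $E$ relate two tuples of $L$ when they agree at $p$ or at $p'$.

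We claim that $L$ is $E$-connected. The transitive closure of

$$\{(a_p,b_p): a,b\in L,\ a_{p'}=b_{p'}\}$$

is an invariant equivalence relation on the projection of $L$ onto position $p$. It relates the distinct values $\gamma_p$ and $\gamma'_p$. By primitivity it has a single class, which proves the claim.

By Property 6, $(w,u)$ has a subdivision $\Sigma(z_1,\dots,z_N;\bar a)$ whose steps $(\sigma_{k-1},\sigma_k)$ lie in $E$. There are finitely many possibilities for $L,p,p',w,u$, so $N$ is bounded by a constant. Choosing $M$ large and then truncating the sequence, we may assume $M=N(r+1)$.

Each entry of $\bar a$ equals $s(w,u,\gamma,\gamma')$ for some polymorphism $s$. Replace it by the assignment $s(f_{M+1},f_0,f_c,f_{c'})$. This assignment takes the value of that entry on each of $d_1,\dots,d_M$, and it satisfies every constraint except possibly $c,c',d_0,d_{M+1}$. Let $\hat a$ be the resulting tuple of assignments.

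Rename the indices $1,\dots,M$ as the pairs $(k,l)$ with $1\le k\le N$ and $1\le l\le r+1$, in lexicographic order. Define

$$h_l=\Sigma(f_{(1,l)},\dots,f_{(N,l)};\hat a),\qquad h=t(h_1,\dots,h_{r+1}).$$

We show that $h$ is a solution, which is a contradiction.

On each of $c,c',d_0,d_{M+1}$, all the $f_{(k,l)}$ take the same satisfying tuple. By (1), $h$ takes this tuple too. Any other constraint outside the sequence is satisfied by all the assignments from which $h$ is built, hence by $h$.

Finally, consider $d_{(k,l)}$. On this constraint, $h_{l'}$ equals $\sigma_k$ for $l'<l$ and $\sigma_{k-1}$ for $l'>l$. These $r$ tuples belong to $R$ and agree at one of the positions $p,p'$. The remaining tuple is

$$h_l(d_{(k,l)})=\Sigma(u,\dots,u,v,w,\dots,w;\bar a).$$

It is repairable at that position, because $v$ is and all other arguments belong to $R$. By (M), $h$ satisfies $d_{(k,l)}$. □

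Combining solutions that each fail at one place, in an order made uniform by Ramsey's theorem, is in the spirit of Barto's work on near-unanimity [2].

### 5.3. Excluding large nets

**Property 8.** *Tight networks have bounded treewidth.*

**Proof.** Some connected component of $\Delta(c,c')$ meets the scopes of both $c$ and $c'$. Otherwise, use $f_{c'}$ on the components that meet the scope of $c$, and $f_c$ elsewhere. On every scope this assignment coincides with $f_c$ or with $f_{c'}$. It coincides with $f_{c'}$ on $c$ and with $f_c$ on $c'$, so it is a solution.

Let $K(c,c')$ be the union of such a component with the two scopes. It is connected. By Properties 5 and 7, it has at most $b$ outside neighbours, for a constant $b\ge1$.

Suppose that the network has a net $X_1,\dots,X_\ell$ with $\ell$ very large. Choose $x_i\in X_i$ and a constraint $c_i$ containing $x_i$. A constraint is chosen at most $2\rho$ times, so after passing to a subfamily we may assume that the $c_i$ are distinct.

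Let $K$ be a set with at most $b$ outside neighbours. All but at most $2b$ of the sets $X_i$ avoid these neighbours. Being connected and pairwise intersecting, they are either all inside $K$ or all disjoint from $K$. So either $K$ contains $x_i$ for at most $2b$ indices, and we call it *light*, or it contains $x_i$ for all but at most $2b$ indices, and we call it *heavy*.

There are no $|D|+1$ indices for which all the sets $K(c_i,c_j)$ are heavy. Otherwise some $x_m$ would lie in all these sets and outside the $|D|+1$ scopes, and the values $f_{c_i}(x_m)$ would be pairwise distinct. Take a maximal set of indices whose pairs are all heavy. One of its members $i$ has a set $J_0$ of at least $(\ell-|D|)/|D|$ indices $j$ for which $K_j=K(c_i,c_j)$ is light.

Put $v_0=x_i$. For $j\in J_0$, fix a path $P_j$ in $K_j$ from $v_0$ to $x_j$. We construct indices $j_1,j_2,\dots$, vertices $v_1,v_2,\dots$ and sets $J_0\supseteq J_1\supseteq\cdots$ with the following invariant: for every $j\in J_m$, the path $P_j$ contains $v_m$, and its part from $v_m$ to $x_j$ avoids $K_{j_1},\dots,K_{j_m}$.

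Given $J_m$, pick $j_{m+1}\in J_m$ and discard the at most $2b$ indices $j$ with $x_j\in K_{j_{m+1}}$. Since $v_m\in K_{j_{m+1}}$, each remaining path leaves $K_{j_{m+1}}$ for the last time after reaching $v_m$, through one of at most $b$ neighbours. Let $v_{m+1}$ be the most frequent of these neighbours, and let $J_{m+1}$ be the corresponding set of indices. Then $|J_{m+1}|\ge(|J_m|-2b)/b$. As $\ell$ is very large, there is an index $j\in J_{3b+1}$.

For $m=0,\dots,3b$, consider the part of $P_{j_{m+1}}$ that starts at $v_m$. It lies in $K_{j_{m+1}}$ and avoids the earlier sets, so these $3b+1$ paths are disjoint. They all start in $K_j$. At most $2b$ of them end in $K_j$, because $K_j$ is light, and at most $b$ of them leave $K_j$. This is a contradiction.

Nets therefore have bounded size, and the result quoted in Section 4 bounds the treewidth. □

This proves Theorem 2(a).

## 6. NP-hard cases

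In this section $\Gamma$ is a core. Our networks contain one *anchor* variable for each element of $D$, with a constraint $R(a_1,\dots,a_k)$ for every tuple of every relation $R\in\Gamma$. A solution induces an automorphism on the anchors. After composing with its inverse, we may assume that anchor $a$ has value $a$.

To *force* a variable $z$ to take the value $a$, we copy the anchor constraints that contain $a$, with $z$ in place of $a$. This works because a unary polymorphism that fixes all other elements also fixes $a$.

A *block of arity $k$* has variable set $D^k$. Its constraints state that the assignment is a polymorphism, and its constant tuples are identified with the anchors. Its solutions are thus the idempotent polymorphisms of arity $k$.

Suppose that a relation with $k\ge1$ tuples is preserved by the idempotent polymorphisms, and that the columns of its table are distinct. In a block of arity $k$, these columns take exactly the tuples of the relation. We call this a *gadget* for the relation. A constant column is represented by a forced variable.

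### 6.1. Languages without near-unanimity

Let $\mathbb A$ be the algebra of idempotent polymorphisms of $\Gamma$, and let $\mathcal V$ be the variety it generates. We use three known results.

- (A1) If $\mathcal V$ is congruence distributive, then $\Gamma$ has a near-unanimity polymorphism (Barto [2]).
- (A2) Suppose that terms of $\mathcal V$ satisfy a set of identities that implies their idempotence. Whenever one of them reads $m(\dots)=x$ with a variable other than $x$ at position $p$, add the identity stating that $m$ does not depend on position $p$. If the enlarged set implies $x=y$, then $\mathcal V$ is congruence modular (Dent, Kearnes and Szendrei [5]).
- (A3) If $\mathcal V$ is not congruence meet-semidistributive, then some quotient of a subalgebra of $\mathbb A$ carries a nontrivial abelian group in which every operation has the form $\sum_i e_i(x_i)$, with group endomorphisms $e_i$ [13,18,19].

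**Property 9.** *Suppose that $\Gamma$ has no near-unanimity polymorphism. For $n\ge2$ one can construct, in time polynomial in $n$, an infeasible network $K_n$, disjoint sets of constraints $N_1,\dots,N_n$ of bounded size, and sets of variables $Q_1,\dots,Q_n$ such that:*

(i) *each variable lies in at most two sets $Q_j$;*

(ii) *for all $j\ne j'$, there are two assignments that agree outside $Q_j\cup Q_{j'}$, the first violating only constraints of $N_j$, and the second only constraints of $N_{j'}$.*

**Proof.** A modular and meet-semidistributive lattice is distributive. By (A1), one of the following two cases occurs.

*Case 1: $\mathcal V$ is not congruence modular.* Take a word $j(1)\cdots j(M)$ over $\{1,\dots,n\}$, of length $O(n^2)$, in which every ordered pair of distinct letters occurs consecutively. Create arrays of variables $p_0,\dots,p_M$ and $z_1,\dots,z_n$, each indexed by $D^2$, and blocks $m_1,\dots,m_M$ of arity 5. For all $a,b\in D$, identify

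$$m_i(a,b,a,b,a)=p_{i-1}(a,b),\qquad m_i(a,b,a,b,b)=p_i(a,b),\qquad m_i(a,a,b,b,b)=z_{j(i)}(a,b).$$

Also identify $p_0(a,b)$ with anchor $a$, and $p_M(a,b)$ with anchor $b$. Let $N_j$ force $z_j(a,b)=a$ for all $a\ne b$. Let $Q_j$ consist of the non-anchor variables of the blocks $m_i$ with $j(i)=j$. Then (i) holds.

A solution would give idempotent polymorphisms satisfying $m_i(x,x,y,y,y)=x$ and

$$x=m_1(x,y,x,y,x),\qquad m_i(x,y,x,y,y)=m_{i+1}(x,y,x,y,x),\qquad m_M(x,y,x,y,y)=y.$$

If no $m_i$ depends on its last three positions, these identities imply $x=y$. By (A2), $K_n$ is therefore infeasible.

For $1\le i\le M$, define an assignment $g_i$ as follows. The array $p_k$ is the first projection for $k<i$, and the second for $k\ge i$. The array $z_{j(i)}$ is the second projection, and the other $z_j$ are the first. Each triple $(p_{k-1},p_k,z_{j(k)})$ then has one of the forms

$$(x,x,x),\quad (y,y,x),\quad (x,x,y),\quad (y,y,y),\quad (x,y,y).$$

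These are obtained by taking for $m_k$ the five projections, in this order. So $g_i$ violates only constraints of $N_{j(i)}$. If $j(i)=j$ and $j(i+1)=j'$, then $g_i$ and $g_{i+1}$ satisfy (ii).

*Case 2: $\mathcal V$ is not congruence meet-semidistributive.* Take the group of (A3), a nonzero element $g$, and a representative in $D$ of each group element. The preimage of the relation $x+y=z$ is preserved by $\mathbb A$, so it has a gadget. Introduce variables $e_{jk}$ for $j<k$. For each $j$, use gadgets to build a circuit computing

$$z_j=\varepsilon_j+\sum_{k>j}e_{jk}-\sum_{k<j}e_{kj},$$

where $\varepsilon_1=g$ and all other $\varepsilon_j$ are $0$. Anchors serve as constants. Let $N_j$ force $z_j$ to be the representative of $0$, and let $Q_j$ consist of the non-anchor variables of the $j$th circuit. Then (i) holds, and $K_n$ is infeasible because $\sum_j z_j=g$.

For any $j$, the $e$-variables can be chosen so that $z_j=g$ and all other $z_k$ vanish. Changing $e_{jj'}$ (or $e_{j'j}$) by $\pm g$ moves the value $g$ to $z_{j'}$, and affects only circuits $j$ and $j'$. This gives (ii). □

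**Proof of Theorem 2(b).** Let $H$ be a $*$-refinement of $K_n$, with $n>4$, and let $\tau$ be its treewidth. By Property 4, it suffices to show that $\tau=\Omega(n)$.

Let $N'_j$ be the set of constraints of $H$ that come from $N_j$, and call all these constraints *marked*. We have $|N'_j|\le b$ for a constant $b\ge1$. Assign each marked constraint to a bag containing its scope in an optimal tree decomposition. By removing at most $4b^2$ nodes, the tree can be cut into parts that each carry at most $bn/(4b^2)$ marked constraints. Let $X$ be the union of the removed bags. Then $|X|\le4b^2(\tau+1)$, and each component of $H-X$ meets at most $n/(4b)$ marked constraints.

Suppose that $n\ge4|X|$. By (i), for at least $n/2$ indices $j$, no variable of $Q_j$ has a copy in $X$. Fix such a $j$, and let $U$ be the union of the components of $H-X$ that meet a constraint of $N'_j$. There are at most $b$ of these components, so $U$ meets at most $n/4$ marked constraints. Hence there is another such index $j'$ for which no constraint of $N'_{j'}$ meets $U$.

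Transfer the two assignments of (ii) to $H$. They agree on $X$. Use the second on $U$ and the first elsewhere. A constraint whose scope lies in $U\cup X$ and that meets $U$ or belongs to $N'_j$ sees the second assignment, and is not in $N'_{j'}$. Every other constraint sees the first assignment, and is not in $N'_j$. We have obtained a solution of $H$, which is impossible. Hence $n<16b^2(\tau+1)$. □

### 6.2. Two equivalence relations

The next property shows that primitivity cannot simply be dropped from Theorem 2(a).

**Property 10.** *Let $\Gamma$ be a core. Let $\theta_1,\theta_2$ be equivalence relations on the same subset of $D$, and let $S$ be a binary relation, all preserved by the idempotent polymorphisms. If $S$ meets both $\theta_1$ and $\theta_2$ but not $\theta_1\cap\theta_2$, then $\mathrm{MIN\text{-}IIS}_v(\Gamma)$ is NP-hard.*

**Proof.** Each of the three relations contains a pair of distinct elements, so each has a gadget. Take an $n\times n$ grid of variables, with $n$ odd. The Hamiltonian path that snakes along the rows and the one that snakes along the columns both join $(1,1)$ to $(n,n)$. Put a $\theta_1$-gadget on each edge of the first path, a $\theta_2$-gadget on each edge of the second, and an $S$-gadget on their two ends. The network is infeasible.

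Let $H$ be a v-refinement. Suppose that what remains of some $\theta_1$-gadget does not connect its two grid variables once the anchors are deleted. Choose $(a,b)\in S\cap\theta_2$. Give the value $a$ to the grid variables that precede this gadget on the first path, and $b$ to those that follow it. This extends to all other gadgets. In the disconnected gadget, use a solution for $(a,a)$ on the component of its first grid variable, and a solution for $(b,b)$ elsewhere. We obtain a solution of $H$, a contradiction.

The same argument applies to the $\theta_2$-gadgets. So $H$ contains a subdivision of the grid, and Property 4 applies. □

For example, let $D=\{0,1,2\}$, let $\theta_1$ have classes $\{0\},\{1,2\}$, let $\theta_2$ have classes $\{0,1\},\{2\}$, and let $S=\{(0,1),(1,2)\}$. These three relations form a core preserved by the median, which is a near-unanimity operation. Finding a minimum IIS of variables is nevertheless NP-hard.

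## 7. Applications

**Boolean and 0/1/all constraints.** Every Boolean language is primitive. It is a core unless a constant assignment satisfies all its constraints. For all other Boolean languages, $\mathrm{MIN\text{-}IIS}_v(\Gamma)$ is thus polynomial if $\Gamma$ has a near-unanimity polymorphism, and NP-hard otherwise.

On an arbitrary domain, the 0/1/all constraints are those preserved by the near-unanimity operation $d(x,y,z)$ that returns $x$ if $x=y$, and $z$ otherwise. Their languages are primitive: an invariant equivalence relation that relates $a\ne b$ also relates $d(a,a,c)=a$ to $d(a,b,c)=c$. Minimum IISs of variables can therefore be found in polynomial time.

The two kinds of IIS can differ in complexity. Consider the Boolean language with the two constants and the relation $(x=y)\wedge(z=w)$. The problem for variables is polynomial. On the other hand, take a path of equalities from $0$ to $1$, and pair its edges arbitrarily into constraints. These networks are c-prime and have unbounded treewidth, so the problem for constraints is W[1]-hard.

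**Regular path queries.** Fix a regular language $\mathcal L$. Given an arc-labelled digraph and vertices $s,t$, a *witness* is a set of arcs that contains an $s$–$t$ walk with label in $\mathcal L$.

**Property 11.** *For every regular language, finding a smallest witness is either polynomial, or W[1]-hard in the size of the witness under parameterized Turing reductions.*

**Proof.** Take an automaton for $\mathcal L$ with state set $Q$ and transition function $\delta$, and let $D=2^Q$. Let $\Gamma$ contain the relation $\{(A,B):\delta(A,a)\subseteq B\}$ for each letter $a$. Add the unary relations "contains the initial state" and "contains no accepting state". By considering the least assignment, we see that an IIS of constraints consists of one constraint of each unary kind and a minimal witness between their variables. The two problems thus reduce to each other, with sizes that differ by 2, and Theorem 1 applies. □

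**Group-labelled Steiner networks.** The next result is due to Feldman and Ruhl [6] for the trivial group, and to Amarilli, Groz and Wein [1] for cyclic groups. Their exponents are much smaller than ours, but our result covers all finite groups.

**Property 12.** *Fix a finite group $G$ and an integer $k$. Consider a digraph whose arcs have nonnegative weights and labels in $G$, together with $k$ demands $(s_i,t_i,F_i)$, where $F_i\subseteq G$. One can find in polynomial time a minimum-weight set of arcs that contains, for each $i$, an $s_i$–$t_i$ walk whose product of labels lies in $F_i$.*

**Proof.** Let $D$ be the set of subsets of $G\times\{1,\dots,k\}$. The group acts on $D$ by right multiplication in the first coordinate. There are finitely many choices of the $F_i$, so we may fix them. Let $\Gamma$ consist of the relations

$$E_g=\{(A,B):Ag\subseteq B\}\quad(g\in G),\qquad U_i=\{A:(1,i)\in A\}\quad(1\le i\le k),$$

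$$T=\{(A_1,\dots,A_k): A_i\cap(F_i\times\{i\})=\emptyset\text{ for some }i\}.$$

Turn each arc with label $g$ into a constraint $E_g$ of the same weight. Add the constraints $U_i(s_i)$ and $T(t_1,\dots,t_k)$ with weight 0. A set of arcs meets all demands exactly when it is infeasible together with these added constraints.

The language has full projections. For $r=\max(k,2)$, it is preserved by the near-unanimity operation that returns the elements lying in at least $r$ of its $r+1$ arguments. By Theorem 2(a) and Property 2, it remains to prove primitivity.

Let an equivalence relation $\theta$ be defined by a network with free variables $x,y$, equalities being written as pairs of $E_1$-constraints. Suppose first that a directed path of $E$-constraints joins one free variable to the other. By symmetry, there is then a $g$ such that $Ag\subseteq B$ for all $(A,B)\in\theta$. Reflexivity gives $Ag=A$, so $\theta$ is an equality.

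Suppose now that there is no such path. Let $A,B$ lie in the domain of $\theta$, and let $\varphi,\psi$ be solutions that give $(x,y)$ the values $(A,A)$ and $(B,B)$. Use $\varphi$ on the variables reachable from $x$, and $\varphi\cap\psi$ on the others. This satisfies the constraints $E_g$ and $U_i$. It also satisfies $T$, which is closed under taking subsets. Hence $(A,A\cap B)\in\theta$. Likewise $(B,A\cap B)\in\theta$, so $\theta$ has a single class. □

## 8. Conclusion

We have shown that, unless FPT = W[1], a minimum IIS can be found in polynomial time exactly when the prime networks of the language have bounded treewidth. This holds for every finite language over a finite domain, and for both kinds of IIS considered in [9]. One algorithm handles all the polynomial cases. Under the same assumption, no language is fixed-parameter tractable without being polynomial, and weights never turn a polynomial case into a hard one.

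For primitive cores, the boundary for IISs of variables is the existence of a near-unanimity polymorphism, and the hard side is NP-hard. The same is true for IISs of constraints when the language has full projections.

Two questions remain open for general languages. We have not shown that the finiteness of $\tau_c(\Gamma)$ or $\tau_v(\Gamma)$ is decidable, nor that every W[1]-hard case of Theorem 1 is NP-hard. For IISs of variables, a natural next step is to determine whether Theorem 2(b) and Property 10 account for all the hard cores.
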